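\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbf{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Propagation of Chaos and the Cost of Exact Simulation\\ for Nonlinear Markov Chains with Bounded Interaction}
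\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polynomials, the cost of sampling a class of McKean-type nonlinear Markov chains exactly. These chains depend on their own law through a field $\int b(x,z)\eta(\dd z)\in\R^d$, with $b$ bounded and measurable. The transition densities must be smooth in the field, with dominated derivatives, and one transition must be simulable from noisy observations of the field. We assume no convexity, contraction, ergodicity or regularity in the state.

In the first part we construct a single algorithm that is exact for every $b$. Its expected cost, in unit-cost real arithmetic, is polynomial in the horizon, in $d$, in the constant of the assumptions, and in the linear response $\Lambda$ of the mean-field flow. The algorithm is not told $\Lambda$. If the marginals have no atoms, any algorithm that is exact for every $b$ needs at least $\Lambda-1$ evaluations of $b$ on average.

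In the second part we show that $\Lambda$ equals, up to polynomial factors, the asymptotic constant in the $N^{-1/2}$ error of the usual particle system. For these chains, propagation of chaos with a polynomial constant therefore implies exact simulation in polynomial expected time. We apply this to the Euler--Maruyama scheme for McKean--Vlasov diffusions with bounded interaction force.
\end{abstract}

\tableofcontents

\section{Introduction}

A McKean-type nonlinear Markov chain on a space $E$ evolves according to
\begin{equation}\label{eq:chain}
X_{k+1}\sim K^{(k+1)}_{\eta_k}(X_k,\bullet);\qquad \eta_k:=\law(X_k).
\end{equation}
Because $\eta_k$ is unknown, one normally runs $N$ particles instead. They start i.i.d.\ from $\eta_0$ and, given the past, move independently by
\begin{equation}\label{eq:ips}
X^i_{k+1}\sim K^{(k+1)}_{\eta^N_k}(X^i_k,\bullet);\qquad \eta^N_k:=\frac1N\sum_{i=1}^N\delta_{X^i_k}.
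\end{equation}
Propagation of chaos measures the error of this substitution. For $E=\R^d$, Vuckovic \cite{V} bounds it in $\W_1$ at the rate $N^{-1/d}$, with a constant governed by the Lipschitz constants $\tau_1(\Phi_{k,l})$ of the mean-field semigroup. Extra structure improves the rate, but in general the particles remain biased and dependent.

We ask what it costs to have no error at all. One can often sample \eqref{eq:chain} exactly by answering each request for $\eta_k$ with independent copies of the chain. The resulting tree of copies typically grows exponentially with the horizon $n$, even when the flow $(\eta_k)$ is stable. We show that an exponential cost is forced only by an exponential instability of the flow.

\paragraph{Main Result}
We consider kernels of the form
\begin{equation}\label{eq:kernel}
K^{(k+1)}_\eta(x,\bullet)=Q_k\Big(x,\int b_k(x,z)\,\eta(\dd z);\bullet\Big),\qquad b_k:E\times E\to\R^d,\quad \|b_k\|\le1,
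\end{equation}
where $b_k$ is merely measurable and is available through point evaluations. Assumption~\ref{ass:main}, which involves one constant $B$, asks that $Q_k(x,\theta;\bullet)$ have a computable density with ten dominated derivatives in $\theta$. It also asks that one step be simulable from noisy observations of $\theta$. The \emph{linear response} $\Lambda_n$ is the largest factor by which the flow amplifies an infinitesimal external field before time $n$ (Definition~\ref{def:response}). We also set
\begin{equation}\label{eq:sigma}
\sigma_n^2:=\max_{k\le n}\ \sup_{|f|\le1}\ \limsup_{N\to\infty}N\,\E\big[|\eta^N_k(f)-\eta_k(f)|^2\big].
\end{equation}
Under Assumption~\ref{ass:main} we prove the following, with $C$ an absolute constant.
\begin{enumerate}[label=(\roman*)]
\item One algorithm, given $n,d,B$, returns an exact sample of $(X_0,\dots,X_n)$ for every $b$. Its expected cost is at most $C(ndB\Lambda_n)^C$ (Theorem~\ref{thm:main}).
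\item Any algorithm that is exact for all $b$ makes at least $\Lambda_n-1$ evaluations of $b$ on average, on \emph{each} instance whose marginals have no atoms (Theorem~\ref{thm:lower}).
\item $(\Lambda_n-1)/(B\sqrt{2n})\le\sigma_n\le3n^{3/2}B\Lambda_n$ (Theorem~\ref{thm:poc}).
\end{enumerate}
Running the algorithm $q$ times gives exactly $\eta_n^{\otimes q}$, the law that propagation of chaos approximates.

The difficulty in (i) is that $\Lambda_n$ describes only one trajectory of laws. A finite sample may be exponentially unstable, and an exact algorithm cannot discard this event, however rare it is. We write $\eta_n(f)$ as a functional of a law that we can sample, and multiply it by a cutoff that depends on the \emph{sample's own} linear response. Derivatives of the response are polynomials in the response. Hence the product has polynomially bounded derivatives at \emph{every} weighted sample, and an identity for Dirichlet weights removes its bias completely.

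\paragraph{Applications}
The Euler--Maruyama scheme for a McKean--Vlasov diffusion with bounded interaction force satisfies our assumptions for any confining drift (Section~\ref{sec:mv}). For Lipschitz forces, the exact sampler is polynomial in $n$, in $d$ and in the constants $\tau_1(\Phi_{k,l})$ of \cite{V}. For comparison, the estimate in \cite{V} guarantees accuracy $\veps$ only for $N\gtrsim\veps^{-d}$. We also obtain a cost polynomial in $n$ whenever the flow converges at a summable rate to an equilibrium with power-bounded linearization. That equilibrium need not be unique.

The exponent $C$ is very large, so these are statements about complexity and we make no claim of practicality. We do not treat continuous time, unbounded interactions, or the selection kernels of particle filtering.

\subsection{Related Work}

\paragraph{Continuous Time}
For mean-field diffusions, the sharp error of $q$ particles out of $N$ is of order $q/N$ \cite{Lacker,AL}. With enough smoothness, extrapolation reduces the bias of expectations to any fixed power of $1/N$ \cite{CST}, and multilevel methods reduce their cost \cite{HT,ST}. Unbiased estimators of stationary expectations are studied in \cite{ACJ}, and approximate samplers for the stationary law in \cite{Kook}. These methods do not return exact samples. Exact tree representations go back to Wild \cite{Wild}. Exact simulation of ordinary diffusions began with \cite{BR}; see \cite{BZ,BJL,CCRZ} for the multivariate case. There the error to be removed comes from the time step, whereas ours comes from the unknown law.

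\paragraph{Discrete Time}
Particle approximations are analysed in \cite{DM,DR,V,TT}, and the $1/N$ bias of the Euler scheme in \cite{BJ}. The variance formula in Section~\ref{sec:poc} is the classical one of \cite{DM,DR}; we include a proof for measurable $b$. For Feynman--Kac models, whose unnormalized flow is linear, perfect simulation is known under regularity conditions \cite{LDL}. We know of no earlier exact sampler for \eqref{eq:kernel} whose cost is controlled by stability of the flow alone.

\paragraph{Tools}
We use Bernoulli factories \cite{KO,NP,Huber,DHKN}. Lemma~\ref{lem:debias} is an infinite-dimensional relative of the factories for smooth functions in \cite{HNP}. Theorem~\ref{thm:lower} extends the observation in \cite{NP} that bounded expected cost forces Lipschitz continuity. The one-step identity \eqref{eq:durrmeyer} is known for genuine Bernstein--Durrmeyer operators \cite{PP} and reflects the form of the Fleming--Viot transition function \cite{EG}. We also use randomized telescoping \cite{RG}, and multiple and defensive importance sampling \cite{VG,Hest}.

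\subsection{Plan of the Paper}
Section~\ref{sec:exact} constructs the sampler and proves the lower bound. Section~\ref{sec:poc} compares $\Lambda_n$ with the particle error and gives criteria for bounding it. Section~\ref{sec:mv} treats the Euler--Maruyama scheme. Two lemmas that do not involve the chain are proved in Appendix~\ref{app}.

\section{Exact Simulation}\label{sec:exact}

\subsection{Preliminaries}

\paragraph{Notation}
The space $E$ is standard Borel and all maps are measurable. We write $\|\bullet\|$ for the Euclidean norm, for the induced norm of a multilinear form, and for the supremum of these when applied to a function. The Frobenius norm is $\|\bullet\|_F$, and $\|\mu\|_1$ is the total mass of $|\mu|$. The letter $C$ denotes absolute constants.

Each oracle call, uniform random number, comparison, arithmetic operation and evaluation of an elementary function has unit cost. A \emph{$\pi$-coin} is a Bernoulli variable of mean $\pi$. An \emph{estimator} of $v$ is a procedure whose independent runs have mean exactly $v$. Its \emph{range} is a known almost sure bound on its absolute value. When one procedure calls another a random number of times, expected costs multiply, by Wald's identity.

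\begin{assumption}\label{ass:main}
The kernels have the form \eqref{eq:kernel}, and there is $B\ge1$ such that the following hold for $0\le k<n$.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} For $\theta\in\R^d$, the law $Q_k(x,\theta;\bullet)$ has a density $p_k(x,\theta,\bullet)$ with respect to a Markov kernel $\lambda_k(x,\bullet)$, and $p_k$ is $C^{10}$ in $\theta$. There are probability densities $\bar p_k(x,\theta,\bullet)$ with
\[
\|D^j_\theta p_k(x,\theta',y)\|\le B\,\bar p_k(x,\theta,y)\qquad\text{for }1\le j\le10,\quad\|\theta'-\theta\|\le1/B.
\]
\item\label{A2} We have oracles that sample from $\eta_0$, $p_k$ and $\bar p_k$, and that evaluate $b_k$, $p_k$, $\nabla_\theta p_k$ and $\bar p_k$.
\item\label{A3} Given $x$ and independent $\frac{2+\theta^i}{4}$-coins for $i=1,\dots,d$, where $\theta$ is unknown and $\|\theta\|\le1$, we can sample from $Q_k(x,\theta;\bullet)$ at expected cost at most $B$, counting each flip as one.
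\end{enumerate}
\end{assumption}

This assumption is in force throughout Sections~\ref{sec:exact} and~\ref{sec:poc}. Conditions \ref{A1} and \ref{A3} concern only the noise and place no restriction on $b$. We verify them for Gaussian noise in Section~\ref{sec:mv}.

\paragraph{Basic Constructions}
As in \cite{V}, we put $\Phi_k[\mu]:=\mu K^{(k)}_\mu$ and $\Phi_{k,l}:=\Phi_l\circ\dots\circ\Phi_{k+1}$. A \emph{field} is a tuple $\theta=(\theta_0,\dots,\theta_{n-1})$ of bounded maps $E\to\R^d$, with norm $\|\theta\|:=\max_k\|\theta_k\|$. Let $\P^\theta$ be the law of the linear chain with $X_0\sim\eta_0$ and $X_{k+1}\sim Q_k(X_k,\theta_k(X_k);\bullet)$. Define
\[
T(\theta)_k(x):=\E^\theta[b_k(x,X_k)].
\]
Since $T(\theta)_k$ depends only on $\theta_0,\dots,\theta_{k-1}$, the map $T$ has a unique fixed point $\theta^*$. The law of \eqref{eq:chain} is $\P^{\theta^*}$.

Differentiate the product density of $\P^{\theta+tu}$ in $t$, and integrate the variables from last to first. By \ref{A1}, the first two derivatives have $L^1$ norms at most $nB\|u\|$ and $(nB\|u\|)^2$. Write $\dot\P u$ for the first derivative at $\theta=\theta^*$, $t=0$, and put $(Ru)_k(x):=\int b_k(x,x_k)\,\dd(\dot\P u)$. Then
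\begin{gather}
\|\P^{\theta+u}-\P^\theta\|_1\le nB\|u\|,\qquad\|\dot\P u\|_1\le nB\|u\|,\label{eq:first}\\
\big\|\big(T(\theta^*+u)-\theta^*-Ru\big)_k\big\|\le\tfrac12\big(nB\max_{j<k}\|u_j\|\big)^2.\label{eq:second}
\end{gather}
The operator $R$ is strictly lower triangular in time, so $I-R$ is invertible.

\begin{definition}[Linear Response]\label{def:response}
$\Lambda_n$ is the operator norm of $(I-R)^{-1}$ on the space of fields.
\end{definition}

If an external field $ts$ is added to the dynamics, the total field solves $\theta^t=T(\theta^t)+ts$. Induction on $k$ and \eqref{eq:first} give $\|\theta^t-\theta^*\|=O(t)$, and then \eqref{eq:second} gives
\begin{equation}\label{eq:external}
\theta^t=\theta^*+t(I-R)^{-1}s+O(t^2).
\end{equation}
For $l\le n$, the number $\Lambda_l$ is the norm of the block of $(I-R)^{-1}$ on the times $0,\dots,l-1$. Thus $1=\Lambda_1\le\Lambda_2\le\dots\le\Lambda_n$.

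\subsection{Main Result}

We begin with two general lemmas, proved in Appendix~\ref{app}. A \emph{polynomial} in a probability measure $m$ on $\Omega$ is a map $m\mapsto\int h\,\dd m^{\otimes j}$ with $h$ bounded and measurable.

\begin{lemma}[Exact Debiasing]\label{lem:debias}
Let $F$ be a real function on the measures of mass at most $2$ on a measurable space $\Omega$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item on probability measures, $F$ is a uniform limit of polynomials;
\item for all $N$ and $\omega\in\Omega^N$, the function $F_\omega(w):=F(\sum_iw_i\delta_{\omega_i})$ is $C^9$ on $\{w\ge0,\ \sum_iw_i\le2\}$ and measurable in $\omega$, and its partial derivatives of orders $0,\dots,9$ are bounded by $A$.
\end{enumerate}
Then, for any probability measure $\gamma$, there is an estimator of $F(\gamma)$ with range $CA$. It draws $N$ samples from $\gamma$, where $\E[N^3]\le C$. It evaluates $F$ at no more than $C$ measures supported on these samples, and uses $O(N)$ other operations.
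\end{lemma}

\begin{lemma}\label{lem:coin}
Suppose $\mu\in[\veps,1-\veps]$, with $\veps$ known, has an estimator of range $A\ge2$. Then a $\mu$-coin can be produced with at most $CA^2/\veps^2$ runs of the estimator and other operations, on average.
\end{lemma}

\paragraph{A Pilot Approximation}
We first need a rough approximation of $\theta^*$. Since $b$ is only measurable, we can expect accuracy at any given point, but not at all points at once.

\begin{lemma}\label{lem:pilot}
Let $L'\ge2$. There is a random field $\hat\theta$, generated and evaluated at cost at most $C(ndBL')^C$, with the following property. If $l\le n$ and $\Lambda_l\le L'$, then for all $x_0,\dots,x_{l-1}\in E$,
\[
\P\Big(\max_{k<l}\|\hat\theta_k(x_k)-\theta^*_k(x_k)\|\le\frac1{4nB}\Big)\ge\frac12.
\]
\end{lemma}

\begin{proof}
Put $\veps:=1/(8(nBL')^2)$ and $M:=\lceil4n/\veps^3\rceil$. Given $\hat\theta_0,\dots,\hat\theta_{k-1}$, run $M$ fresh independent copies of the corresponding linear chain up to time $k$. Call their endpoints $Y^1_k,\dots,Y^M_k$ and their conditional law $\hat\eta_k$. Set
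\[
\hat\theta_k(x):=\frac1M\sum_{i=1}^Mb_k(x,Y^i_k),\qquad\xi_k:=\hat\theta_k-T(\hat\theta)_k,\qquad A_k:=\{x:\|\xi_k(x)\|>\veps\}.
\]
Given the earlier stages, each $x$ lies in $A_k$ with probability at most $1/(M\veps^2)$, by Chebyshev's inequality. The measure $\hat\eta_k$ is determined by the earlier stages, so also $\E[\hat\eta_k(A_k)]\le1/(M\veps^2)$. Hence, with probability at least $1-2n/(M\veps^3)\ge1/2$,
\[
\sum_k\hat\eta_k(A_k)\le\veps\qquad\text{and}\qquad x_k\notin A_k\text{ for all }k<l.
\]

On this event, let $\tilde\theta_k:=\hat\theta_k-\xi_k\mathbf 1_{A_k}$. The chains driven by $\hat\theta$ and $\tilde\theta$ can be coupled to agree until $X_k\in A_k$ for the first time. Therefore $\|\P^{\tilde\theta}-\P^{\hat\theta}\|_1\le2\veps$ and $\|\tilde\theta-T(\tilde\theta)\|\le3\veps$. Put $e_k:=\max_{j<k}\|\tilde\theta_j-\theta^*_j\|$, with $e_0:=0$. By \eqref{eq:second},
\[
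e_{k+1}\le\Lambda_{k+1}\big(3\veps+\tfrac12(nBe_k)^2\big).
\]
If $e_k\le4L'\veps$, the bracket is at most $4\veps$. By induction, $e_l\le4L'\veps\le1/(4nB)$. Finally, $\tilde\theta_k(x_k)=\hat\theta_k(x_k)$ for $k<l$.
\end{proof}

\paragraph{A Truncated Functional}
Fix a guess $L\ge1$ for the response, and a function $f:E\to[0,1]$ that we can evaluate. Until Proposition~\ref{prop:truncated}, we call a quantity \emph{moderate} if it is at most $C(ndBL)^C$. All such bounds below are explicit functions of $n,d,B,L$, so the algorithm knows them.

Fix piecewise rational $C^{10}$ functions $\chi:\R\to[0,1]$ and $\iota:\R\to\R$, bounded together with their derivatives, such that
\[
\chi=1\text{ on }(-\infty,1],\qquad\chi=0\text{ on }[4,\infty),\qquad\iota(c)=1/c\text{ for }c\ge\tfrac12.
\]
Let $q_k:=(np_k+\bar p_k)/(n+1)$. A sample point is a pair $\omega=(\hat\theta,\mathbf x)$. Here $\hat\theta$ is a pilot from Lemma~\ref{lem:pilot}, with $L'$ given by \eqref{eq:constants} below. The path $\mathbf x=(x_0,\dots,x_n)$ starts from $\eta_0$, and $x_{k+1}$ has density $q_k(x_k,\hat\theta_k(x_k),\bullet)$. Let $\gamma$ be the law of $\omega$, on the set $\Omega$ where all these densities are positive.

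For $u=(u_0,\dots,u_{n-1})\in\R^{nd}$, $0\le k\le n$, and a measure $m$ on $\Omega$ of mass at most $2$, define
\begin{align*}
\Psi_k(\hat\theta,\mathbf x,u)&:=\prod_{j<k}\chi\big(4n^2B^2\|u_j-\hat\theta_j(x_j)\|^2\big),\\
\rho_k(\omega,u)&:=\Psi_k(\hat\theta,\mathbf x,u)\prod_{j<k}\frac{p_j(x_j,u_j,x_{j+1})}{q_j(x_j,\hat\theta_j(x_j),x_{j+1})},\\
r^m_k(\omega,u)&:=\rho_k(\omega,u)\ \iota\Big(\int\Psi_k(\hat\theta',\mathbf x,u)\,m(\dd\omega')\Big).
\end{align*}
Thus $\rho_k$ is a likelihood ratio that is switched off when the pilot is poor along the path. The last factor restores the mass lost in this way.

Where $\Psi_k\neq0$ we have $\|u_j-\hat\theta_j(x_j)\|\le1/(nB)$. By \ref{A1}, each ratio $p_j/q_j$ is then at most $1+1/n$, and its derivatives are at most $(n+1)B$. Hence $\Psi_k$, $\rho_k$ and $r^m_k$, with their $u$-derivatives up to order $10$, are bounded by $C(nB)^C$, whatever the pilot. Fix $a=C(nB)^C\ge1$ with $\|\nabla_ur^m_k\|\le a$, and set
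\begin{equation}\label{eq:constants}
S_0:=n^2d\,a^2L^2,\qquad L':=1+a\sqrt n\,\big(1+2\sqrt{S_0}\big).
\end{equation}

For a field $\theta$, write $\theta[\omega]:=(\theta_j(x_j))_{j<n}\in\R^{nd}$. The analogue of $T$ for the measure $m$ is
\[
T^m(\theta)_k(x):=\int b_k(x,x'_k)\,r^m_k(\omega',\theta[\omega'])\,m(\dd\omega').
\]
It is triangular like $T$, so it has a unique fixed point $\theta^m$. Let $J^m(\omega,\omega')$ be the $nd\times nd$ matrix whose $k$-th block row is
\[
b_k(x_k,x'_k)\,\nabla_ur^m_k(\omega',\theta^m[\omega'])^\top.
\]
This matrix is strictly block lower triangular, and $\|J^m\|_F\le a\sqrt n$. With $*$ denoting composition of kernels with respect to $m$, define
\[
H^m:=\sum_{j=1}^{n}(J^m)^{*j},\qquad S(m):=\iint\|H^m(\omega,\omega')\|_F^2\,m(\dd\omega)\,m(\dd\omega').
\]
The number $S(m)$ measures the linear response of the system built on $m$. Our functional is
\[
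F(m):=\chi\Big(\frac{S(m)}{S_0}\Big)\int f(x_n)\,r^m_n(\omega,\theta^m[\omega])\,m(\dd\omega).
\]
Put $\chi_L:=\chi(S(\gamma)/S_0)\in[0,1]$. This number does not depend on $f$.

\begin{lemma}\label{lem:value}
For every $L\ge1$ we have $F(\gamma)=\chi_L\,\eta_n(f)$. If $\Lambda_n\le L$, then $\chi_L=1$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda_l\le L'$ for some $l\le n$. Let $k\le l$ and $\|\theta-\theta^*\|\le1/(4nB)$. By Lemma~\ref{lem:pilot}, for \emph{every} path $\mathbf x$,
\[
c(\mathbf x):=\int\Psi_k\big(\hat\theta',\mathbf x,(\theta_j(x_j))_j\big)\,\gamma(\dd\omega')\ge\tfrac12.
\]
In an integral of $\rho_k$ against $\gamma$, the densities $q_j$ with $j<k$ cancel. Nothing is lost where $q_j=0$, since $p_j$ vanishes there whenever $\Psi_k\neq0$. Integrating out the pilot then produces a factor $c(\mathbf x)$, which cancels $\iota(c(\mathbf x))$. So for bounded $h$,
\begin{equation}\label{eq:unbiased}
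\int h(x_k)\,r^\gamma_k(\omega,\theta[\omega])\,\gamma(\dd\omega)=\E^\theta[h(X_k)].
\end{equation}

On the times $k\le\min(l,n-1)$, it follows that $T^\gamma=T$ near $\theta^*$, and hence that $\theta^\gamma=\theta^*$. Define
\[
(\calE s)(\omega):=s[\omega],\qquad(\calM v)_k(x):=\int b_k(x,x'_k)\,\nabla_ur^\gamma_k(\omega',\theta^*[\omega'])\cdot v(\omega')\,\gamma(\dd\omega').
\]
As maps between fields and $L^2(\gamma;\R^{nd})$, these have norms at most $\sqrt n$ and $a$. On the same times, differentiating $T^\gamma=T$ gives $R=\calM\calE$, while $J^\gamma$ is the kernel of $\calE\calM$. By triangularity, on those times,
\begin{equation}\label{eq:factor}
(I-R)^{-1}=I+\calM(I+H^\gamma)\calE.
\end{equation}

If $\chi_L=0$, the first claim is trivial. Otherwise $S(\gamma)\le4S_0$, so $H^\gamma$ has norm at most $2\sqrt{S_0}$ on $L^2(\gamma)$. For $l<n$, \eqref{eq:factor} and \eqref{eq:constants} show that $\Lambda_l\le L'$ implies $\Lambda_{l+1}\le L'$. Since $\Lambda_1=1$, we conclude that $\Lambda_n\le L'$. Then \eqref{eq:unbiased} with $k=n$ and $\theta=\theta^*$ gives $F(\gamma)=\chi_L\eta_n(f)$.

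Now suppose $\Lambda_n\le L$. As $L\le L'$, the identities above hold at all times. For $\omega'\in\Omega$ and a unit vector $v\in\R^{nd}$, the field
\[
s_k(x):=b_k(x,x'_k)\,\nabla_ur^\gamma_k(\omega',\theta^*[\omega'])\cdot v
\]
has norm at most $a$, and $H^\gamma(\omega,\omega')v=((I-R)^{-1}s)[\omega]$. This vector has length at most $\sqrt n\,aL$. Summing squares over a basis of $\R^{nd}$ gives $S(\gamma)\le S_0$, so $\chi_L=1$.
\end{proof}

The next lemma holds for every instance, with no condition on $\Lambda_n$.

\begin{lemma}\label{lem:regular}
$F$ satisfies the hypotheses of Lemma~\ref{lem:debias} with a moderate constant $A$.
\end{lemma}

\begin{proof}
(a) Consider uniform limits of the functions
\[
(m,\omega_1,\dots,\omega_i)\mapsto\int h(\omega_1,\dots,\omega_i,\bullet)\,\dd m^{\otimes j},
\]
where $m$ is a probability measure and $h$ is bounded and measurable. They form an algebra that is closed under integrating a free variable against $m$. It is also closed under substitution into the argument $u$ of a bounded measurable function $g(\omega_1,\dots,\omega_i,u)$ that is uniformly Lipschitz in $u$. Indeed, the Bernstein polynomials of $g$ in $u$ have bounded measurable coefficients and converge uniformly on any cube. The quantities $\theta^m_k(x_k)$, $J^m$, $H^m$, $S(m)$ and $F(m)$ are obtained successively by finitely many such operations.

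(b) Fix $\omega_1,\dots,\omega_N$ and let $m=\sum_iw_i\delta_{\omega_i}$. Give $w$ the $\ell^1$ norm, and give arrays indexed by $i$ or $(i,j)$ the maximum of the norms of their entries. The array $U_i:=\theta^m[\omega_i]$ solves $U=g(w,U)$, where
\[
g(w,U)_{i,k}:=\sum_jw_j\,b_k(x^i_k,x^j_k)\,r^m_k(\omega_j,U_j).
\]
Summation against $w$ is bilinear of norm one, and a map applied entrywise keeps its derivative bounds. Hence the derivatives of $g$ up to order $10$ are moderate, uniformly in $N$. By triangularity $U$ is $C^{10}$ in $w$, and so $F_\omega$ is $C^9$.

Near any $w$ with $S(m)>4S_0$, the function $F_\omega$ vanishes. So consider $w$ with $S(m)\le4S_0$, and write $J_{ij},H_{ij}$ for the kernels at $(\omega_i,\omega_j)$. The identity $H=J+J*J+J*H*J$ and the Cauchy--Schwarz inequality give
\[
\max_{i,j}\|H_{ij}\|_F\le a\sqrt n+2na^2+2na^2\sqrt{S(m)}.
\]
This bound includes atoms of arbitrarily small weight. Since $D_Ug=(w_jJ_{ij})$, the inverse
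\[
(I-D_Ug)^{-1}=I+(w_jH_{ij})
\]
has moderate norm at $w$.

Differentiate $U=g(w,U)$ a total of $r\le10$ times. This expresses $(I-D_Ug)D^rU$ as a universal polynomial in the derivatives of $g$ and the lower derivatives of $U$. By induction, $D^rU$ is moderate. Therefore the derivatives of $J_{ij}$ and $D_Ug$ in $w$ are moderate up to order $9$. The same holds for $(I-D_Ug)^{-1}$, by the formula for the derivative of an inverse. It then holds for $H=(I-D_Ug)^{-1}J$, for $S(m)=\sum_{i,j}w_iw_j\|H_{ij}\|_F^2$, and for $F_\omega$.
\end{proof}

\begin{proposition}\label{prop:truncated}
The number $\chi_L\,\eta_n(f)$ has an estimator whose range and expected cost are at most $C(ndBL)^C$.
\end{proposition}

\begin{proof}
A sample from $\gamma$ has moderate cost. To evaluate $F$ at a measure with $N$ atoms, we evaluate each pilot along each path, solve for $U$ forward in time, and invert a triangular matrix of size $Nnd$. This costs a moderate multiple of $N^3$. Now apply Lemmas~\ref{lem:debias}, \ref{lem:value} and~\ref{lem:regular}.
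\end{proof}

\paragraph{Removing the Truncation}
The algorithm cannot verify with certainty that $\Lambda_n\le L$. It does not need to, because a wrong guess only multiplies the answer by a factor that is independent of $f$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, there is an algorithm that uses only $n,d,B$, the oracles in \ref{A2} and the routine in \ref{A3}, and has the following property. For every measurable $b$ with $\|b_k\|\le1$, it returns a path with exactly the law of $(X_0,\dots,X_n)$ in \eqref{eq:chain}, at expected cost at most
\[
C\,(ndB\Lambda_n)^C.
\]
\end{theorem}

\begin{proof}
We first produce an $\eta_n(f)$-coin for any $f:E\to[\frac14,\frac34]$.

For $j=1,2,\dots$, let $A_j=C(ndB2^j)^C$ be the bound of Proposition~\ref{prop:truncated} with $L=2^j$. Applied to the constant function $1$, that proposition gives an estimator of $\chi_{2^j}$. By Hoeffding's inequality, an average of $\lceil Cj^2A_j^2\rceil$ runs is within $1/4$ of $\chi_{2^j}$, except with probability $4^{-j^2}$. Let $\nu$ be the first $j$ whose average is at least $3/4$.

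If $2^j\ge\Lambda_n$, then $\chi_{2^j}=1$ and so $\P(\nu>j)\le4^{-j^2}$. Hence $\nu$ is finite almost surely, and
\begin{equation}\label{eq:stagecost}
\E\Big[\sum_{j\le\nu}j^2A_j^3\Big]\le C(ndB\Lambda_n)^C.
\end{equation}
With probability at least $1/2$ all the averages are accurate, and then $\chi_{2^\nu}\ge1/2$. Thus
\[
\alpha:=\E[\chi_{2^\nu}]\ge1/4.
\]

Draw $\nu$. Given $\nu$, use Proposition~\ref{prop:truncated} and Lemma~\ref{lem:coin} to flip a coin $\zeta$ of mean
\[
\tfrac13\big(1+\chi_{2^\nu}\,\eta_n(f)\big)\in[\tfrac13,\tfrac23].
\]
The total expected cost is at most a constant times \eqref{eq:stagecost}. Then $3\zeta-1$ is an estimator of $\alpha\eta_n(f)\in[\frac1{16},\frac34]$ with range $2$. A second use of Lemma~\ref{lem:coin}, with a fresh $\nu$ in each run, gives an $\alpha\eta_n(f)$-coin. The same construction for $1-f$ gives an $\alpha(1-\eta_n(f))$-coin.

Choose one of these two coins uniformly, flip it, and repeat until a head appears. This is the Bernoulli race of \cite{DHKN}. It lasts $2/\alpha\le8$ rounds on average, and the head comes from the first coin with probability exactly $\eta_n(f)$.

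Since $\Lambda_k\le\Lambda_n$, we likewise obtain $\eta_k(f)$-coins for every $k\le n$; the case $k=0$ is immediate. Now draw $X_0\sim\eta_0$. Given $X_k=x$, the functions $f=(2+b^i_k(x,\bullet))/4$ yield the coins required by \ref{A3} for $\theta=\theta^*_k(x)$. That routine returns $X_{k+1}\sim Q_k(x,\theta^*_k(x);\bullet)$. The path has law $\P^{\theta^*}$ and uses at most $nB$ coins on average.
\end{proof}

\subsection{Sharpness}

The dependence on $\Lambda_n$ is necessary for each individual chain with atomless marginals. Some such restriction is needed, since on a finite state space the flow can be computed directly.

\begin{theorem}\label{thm:lower}
Fix $\eta_0$ and kernels $Q_k$ satisfying \ref{A1}. Consider a randomized algorithm that accesses $b$ only through point evaluations, and returns an exact path of \eqref{eq:chain} for every measurable $b$ with $\|b_k\|\le1$. For any $b$ such that $\eta_0,\dots,\eta_{n-1}$ have no atoms, its expected number of evaluations is at least $\Lambda_n-1$.
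\end{theorem}

\begin{proof}
Let $\kappa<\infty$ be the expected number of evaluations, and fix a field $s$ with $\|s\|\le1$. We will let an integer $M$ tend to infinity with everything else fixed.

Let $\bar\P$ be the measure on paths, of mass $2^n$, obtained from $\P^{\theta^*}$ by replacing each density $p_k$ with $p_k+\bar p_k$. By \ref{A1} and expansion of the product,
\begin{equation}\label{eq:dominate}
|\P^\theta-\P^{\theta^*}|\le B\|\theta-\theta^*\|\,\bar\P\qquad\text{whenever }\|\theta-\theta^*\|\le1/B.
\end{equation}
For each $k<n$, partition $E$ into sets $A_{k,1},\dots,A_{k,M}$ of $\eta_k$-measure $1/M$. All but $O(\sqrt M)$ indices $i$ satisfy $\max_k\bar\P(X_k\in A_{k,i})\le M^{-1/2}$. Let $\pi_i$ be the probability that the algorithm, run on $b$, evaluates some $b_k(x,z)$ with $z\in A_{k,i}$. Since $\sum_i\pi_i\le\kappa$, one of those indices has $\pi_i\le(\kappa+o(1))/M$. Fix it and write $A_k:=A_{k,i}$.

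Define $b^\pm_k(x,z):=\pm s_k(x)$ for $z\in A_k$, and $b^\pm_k(x,z):=b_k(x,z)$ otherwise. Let $\theta^\pm$ and $\eta^\pm_k$ be the fields and marginals of the two new chains. With shared randomness, the runs on $b$, $b^+$ and $b^-$ coincide except with probability $\pi_i$. By exactness,
\begin{equation}\label{eq:indist}
\|T(\theta^+)-T(\theta^-)\|\le\|\P^{\theta^+}-\P^{\theta^-}\|_1\le2\pi_i,
\end{equation}
where $T$ is still defined using $b$. On the other hand,
\[
\theta^\pm_k(x)=T(\theta^\pm)_k(x)+\int_{A_k}\big(\pm s_k(x)-b_k(x,z)\big)\,\eta^\pm_k(\dd z).
\]
Induction on $k$ and \eqref{eq:first} give $\|\theta^\pm-\theta^*\|=O(1/M)$. Then \eqref{eq:dominate} gives $|\eta^\pm_k-\eta_k|(A_k)=O(M^{-3/2})$. Subtracting the two equations,
\begin{equation}\label{eq:diff}
\theta^+-\theta^-=T(\theta^+)-T(\theta^-)+\frac2Ms+o(1/M).
\end{equation}
By \eqref{eq:second} and \eqref{eq:diff}, the left side equals $\frac2M(I-R)^{-1}s+o(1/M)$. By \eqref{eq:indist}, the right side has norm at most $\frac2M(\kappa+1+o(1))$. Hence $\|(I-R)^{-1}s\|\le\kappa+1$, and we take the supremum over $s$.
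\end{proof}

The perturbed interactions $b^\pm$ are discontinuous. The theorem therefore says nothing about algorithms that are required to be exact only for smooth $b$.

\section{Propagation of Chaos}\label{sec:poc}

We now compare $\Lambda_n$ with the error of the particle system \eqref{eq:ips}. For bounded $f$, let $P_kf(x)$ and $\dot P_kf(x)$ be the value and the gradient of $\theta\mapsto\int f(y)\,Q_k(x,\theta;\dd y)$ at $\theta^*_k(x)$. The linearization of $\Phi_{k+1}$ at $\eta_k$ acts on test functions by
\[
D_kf(z):=P_kf(z)+\int\dot P_kf(x)\cdot b_k(x,z)\,\eta_k(\dd x).
\]
Put $D_{k,l}:=D_k\cdots D_{l-1}$, with $D_{l,l}:=I$. The time marginals $\xi_k$ of $\dot\P u$ satisfy
\begin{equation}\label{eq:xi}
\xi_0=0,\qquad\xi_{k+1}(f)=\xi_k(P_kf)+\eta_k(u_k\cdot\dot P_kf).
\end{equation}
If $u=(I-R)^{-1}s$, then $u_k(x)=s_k(x)+\xi_k(b_k(x,\bullet))$, and so $\xi_{k+1}(f)=\xi_k(D_kf)+\eta_k(s_k\cdot\dot P_kf)$. For a unit vector $e$ and $f=e\cdot b_l(x,\bullet)$, this yields
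\begin{equation}\label{eq:duhamel}
e\cdot u_l(x)=e\cdot s_l(x)+\sum_{k<l}\eta_k\big(s_k\cdot\dot P_kD_{k+1,l}f\big).
\end{equation}

\subsection{The Particle Error}

\begin{lemma}\label{lem:variance}
For $l\le n$ and bounded $f$,
\[
\lim_{N\to\infty}N\,\E\big[|\eta^N_l(f)-\eta_l(f)|^2\big]=\var_{\eta_0}(D_{0,l}f)+\sum_{k<l}\int\var_{P_k(x,\bullet)}(D_{k+1,l}f)\,\eta_k(\dd x).
\]
\end{lemma}

\begin{proof}
Implied constants here may depend on everything except $N$. Put $\veps:=N^{-1/3}$, and call an event \emph{typical} if its probability is $1-O(N^{-2})$.

Set $Y^i_0:=X^i_0$. Given the past, draw the pairs $(X^i_{k+1},Y^i_{k+1})$ independently from maximal couplings of the transition in \eqref{eq:ips} and $P_k(Y^i_k,\bullet)$. The $Y^i$ are then i.i.d.\ copies of \eqref{eq:chain}. Let $\mu^N_k$ be their empirical measure, and let $\alpha_k$ be the fraction of indices with $X^i_k\ne Y^i_k$.

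Cover the unit ball of $\R^d$ by finitely many balls of radius $1/B$. By \ref{A1}, there is a kernel $\bar Q_k$ of bounded mass with $Q_k(x,\theta;\bullet)\le\bar Q_k(x,\bullet)$ for all $\|\theta\|\le1$. By induction, the law of $(X^i_k,(Y^j_k)_{j\ne i})$ is at most
\[
(\eta_0\bar Q_0\cdots\bar Q_{k-1})\otimes\eta_k^{\otimes(N-1)}.
\]
So for each bounded $h$ on $E^2$, Hoeffding's inequality and a union bound show that typically
\begin{equation}\label{eq:hoeffding}
|(\mu^N_k-\eta_k)(h(x,\bullet))|\le\veps\qquad\text{for all }x\in\{X^i_k,Y^i_k:i\le N\}.
\end{equation}
Let $e_k(x):=(\eta^N_k-\eta_k)(b_k(x,\bullet))$. Then typically $\max_i\|e_k(X^i_k)\|\le2\alpha_k+O(\veps)$. A matched pair separates with conditional probability at most $B\|e_k(X^i_k)\|$. By Hoeffding's inequality and induction on $k$, both $\alpha_k$ and $\max_i\|e_k(X^i_k)\|$ are typically $O(\veps)$.

Put $g(x,z):=\dot P_kf(x)\cdot b_k(x,z)$. Taylor's formula in $\theta$ gives
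\[
\Phi_{k+1}[\eta^N_k](f)-\eta_{k+1}(f)=(\eta^N_k-\eta_k)(D_kf)+(\eta^N_k-\eta_k)^{\otimes2}(g)+O\big(\eta^N_k(\|e_k\|^2)\big).
\]
The measure $\eta^N_k-\mu^N_k$ has norm at most $2\alpha_k$ and is supported on the points in \eqref{eq:hoeffding}. Apply \eqref{eq:hoeffding} to $g$ and to its transpose. Typically, the last two terms above then equal $(\mu^N_k-\eta_k)^{\otimes2}(g)+O(\veps^2)$. This degenerate $V$-statistic of i.i.d.\ variables is $O(1/N)$ in $L^2$. Hence the last two terms are $o(N^{-1/2})$ in $L^2$.

Let $V_0:=\sqrt N(\eta^N_0-\eta_0)$ and $V_{k+1}:=\sqrt N(\eta^N_{k+1}-\Phi_{k+1}[\eta^N_k])$. Iterating the expansion gives
\[
\sqrt N(\eta^N_l-\eta_l)(f)=\sum_{k\le l}V_k(D_{k,l}f)+o(1)\quad\text{in }L^2.
\]
The summands are martingale differences. By conditional independence, $\E[V_{k+1}(h)^2]$ is the mean conditional variance of $h(X^1_{k+1})$ given the past. By the bounds on $\alpha_k$ and $e_k$, it converges to $\int\var_{P_k(x,\bullet)}(h)\,\eta_k(\dd x)$.
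\end{proof}

\begin{theorem}\label{thm:poc}
Under Assumption~\ref{ass:main}, the constant $\sigma_n$ of \eqref{eq:sigma} satisfies
\[
\frac{\Lambda_n-1}{B\sqrt{2n}}\le\sigma_n\le3n^{3/2}B\Lambda_n.
\]
\end{theorem}

\begin{proof}
We first claim that $\|\nabla_\theta p_k\|^2\le2B^2p_k\bar p_k$. Suppose $g:=\|\nabla_\theta p_k\|>0$, and move $\theta$ against the gradient by $t:=g/(B^2\bar p_k)\le1/B$. By \ref{A1},
\[
0\le p_k-tg+\tfrac12B\bar p_kt^2\le p_k-\frac{g^2}{2B^2\bar p_k},
\]
which proves the claim. Since $\nabla_\theta p_k$ integrates to zero, the Cauchy--Schwarz inequality now gives
\[
\|\dot P_kh(x)\|^2\le2B^2\,\var_{P_k(x,\bullet)}(h).
\]
Insert this in \eqref{eq:duhamel} and use Lemma~\ref{lem:variance}. We obtain $\Lambda_n\le1+B\sqrt{2n}\,\sigma_n$.

For the other inequality, fix $k\le l\le n$ and $z,z'\in E$. For $j\ge k$, let $\zeta_j:=(\delta_z-\delta_{z'})D_{k,j}$. Define a field by $u_j(x):=\zeta_j(b_j(x,\bullet))$ for $j\ge k$, and $u_j:=0$ for $j<k$. Comparing the definition of $D_j$ with \eqref{eq:xi} gives
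\[
\zeta_j=\zeta_kP_k\cdots P_{j-1}+\xi_j.
\]
Thus $\|u-Ru\|\le2$ and $\|u\|\le2\Lambda_n$. By \eqref{eq:first}, $\|\zeta_l\|_1\le2+2nB\Lambda_n$. For $|f|\le1$, this bounds the oscillation of $D_{k,l}f$. Each of the at most $n+1$ variances in Lemma~\ref{lem:variance} is therefore at most $(1+nB\Lambda_n)^2$, and the result follows.
\end{proof}

\begin{corollary}[Propagation of Chaos Implies Exact Simulation]
Under Assumption~\ref{ass:main}, the algorithm of Theorem~\ref{thm:main} has expected cost at most $C(ndB(1+\sigma_n))^C$. If $\eta_0,\dots,\eta_{n-1}$ have no atoms, every algorithm as in Theorem~\ref{thm:lower} has expected cost at least $\sigma_n/(3n^{3/2}B)-1$.
\end{corollary}

\subsection{Bounds on the Linear Response}

The first criterion uses the constants that appear in the main estimate of \cite{V}.

\begin{proposition}\label{prop:lip}
Let $E$ be a Euclidean space and $\eta_0\in\mathcal P_1(E)$. Suppose each $\Phi_{k,l}$ maps $\mathcal P_1(E)$ to itself with $\W_1$-Lipschitz constant $\tau_1(\Phi_{k,l})$. Suppose also that $b_k(x,\bullet)$ is $\ell$-Lipschitz, and that $\theta\mapsto Q_k(x,\theta;\bullet)$ is $\ell'$-Lipschitz in $\W_1$, for all $k$ and $x$. Then
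\[
\Lambda_n\le1+\ell\ell'\max_{l<n}\sum_{k=1}^l\tau_1(\Phi_{k,l}).
\]
\end{proposition}

\begin{proof}
Let $\|s\|\le1$ and $t>0$. Let $\eta^t_k$ be the marginals of $\P^{\theta^t}$, with $\theta^t$ as in \eqref{eq:external}. Then $\W_1(\eta^t_k,\Phi_k[\eta^t_{k-1}])\le\ell't$. Telescoping as in \cite{DM,V} gives
\[
\W_1(\eta^t_l,\eta_l)\le\ell't\sum_{k=1}^l\tau_1(\Phi_{k,l}).
\]
Moreover $\|\theta^t_l-\theta^*_l\|\le t+\ell\,\W_1(\eta^t_l,\eta_l)$. Divide by $t$ and let $t\to0$.
\end{proof}

The second criterion concerns only the given trajectory. It allows several equilibria, and it allows neutral directions such as those created by a continuous symmetry.

\begin{proposition}\label{prop:equilibrium}
Let the chain be time-homogeneous, and suppose $\Sigma:=\sum_k\|\eta_k-\eta_\infty\|_1<\infty$ for some probability measure $\eta_\infty$. Let $D_\infty$ be the linearization at $\eta_\infty$. Suppose that $\|\xi D_\infty^j\|_1\le A\|\xi\|_1$ for all $j\ge0$ and all signed measures $\xi$ of mass zero. Then
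\[
\Lambda_n\le1+nAB\,e^{3AB\Sigma}\qquad\text{for all }n.
\]
In particular, the expected cost in Theorem~\ref{thm:main} grows at most polynomially in $n$.
\end{proposition}

\begin{proof}
By \ref{A1}, $\|\xi(D_k-D_\infty)\|_1\le3B\|\eta_k-\eta_\infty\|_1\|\xi\|_1$. All these operators preserve mass zero. Expanding the product $D_{k,l}$ around $D_\infty$ gives $\|\xi D_{k,l}\|_1\le Ae^{3AB\Sigma}\|\xi\|_1$ for $\xi$ of mass zero. For $\|s\|\le1$, the measure $f\mapsto\eta_k(s_k\cdot\dot P_kf)$ has mass zero and norm at most $B$. Now use \eqref{eq:duhamel}.
\end{proof}

\section{Euler--Maruyama Scheme for McKean--Vlasov SDE}\label{sec:mv}

We apply the results to the chain on $\R^d$ studied in \cite[Section~4]{V},
\begin{equation}\label{eq:euler}
X_{k+1}=X_k-\delta\nabla V(X_k)-\delta\,\nabla W*\eta_k(X_k)+\sqrt{2\delta}\,Z_k,
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors.

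\begin{assumption}\label{ass:mv}
We can sample from $\eta_0$ and evaluate the measurable maps $\nabla V$ and $\nabla W$. There is a known $A>0$ with $\|\nabla W\|\le A$.
\end{assumption}

The chain has the form \eqref{eq:kernel} with
\[
b(x,z):=-\nabla W(x-z)/A,\qquad Q(x,\theta;\bullet):=\calN\big(x-\delta\nabla V(x)+\delta A\theta,\ 2\delta I_d\big).
\]
After an affine change of variables depending on $x$, the law $Q(x,\theta;\bullet)$ becomes $\calN(\beta\theta,I_d)$, where $\beta:=A\sqrt{\delta/2}$.

\subsection{Regularity}

\begin{lemma}\label{lem:gauss}
Assumption~\ref{ass:mv} implies Assumption~\ref{ass:main} with $B=C\big((1+\beta)\sqrt d\big)^{10}$.
\end{lemma}

\begin{proof}
For \ref{A1}, take $\lambda=\calN(0,I_d)$, and let $\bar p$ be the density of $\calN(\beta\theta,(1+1/d)I_d)$. Put $v:=\beta(\theta'-\theta)$, so that $\|v\|\le d^{-1/2}$. At the point $\beta\theta'+y$, for $j\le10$,
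\[
\frac{\|D^j_\theta p(\theta')\|}{\bar p(\theta)}\le C\beta^j(1+\|y\|)^j\exp\Big(-\frac{\|y\|^2}{2(d+1)}+\|y\|\|v\|+\frac{\|v\|^2}2\Big)\le C(\beta\sqrt d)^j.
\]
Each oracle in \ref{A2} takes $O(d)$ operations, which does not affect the form of our cost bounds.

For \ref{A3} we treat the coordinates separately, so let $\theta\in[-1,1]$. Put $M:=\lceil\beta^2\rceil$ and $\kappa:=\beta/\sqrt M\le1$. The sum of $M$ independent $\calN(\kappa\theta,1)$ variables, divided by $\sqrt M$, has law $\calN(\beta\theta,1)$.

To sample $\calN(\kappa\theta,1)$, propose $z$ with density proportional to $e^{2\kappa|z|-z^2/2}$. This is a $\calN(2\kappa,1)$ variable conditioned to be positive and given a random sign. The given coin or its complement has mean $(2-\theta\operatorname{sgn}z)/4$. Flip that coin a Poisson number of times with mean $4\kappa|z|$, and accept $z$ if no head appears. This happens with probability $e^{\kappa\theta z-2\kappa|z|}$, so the accepted value has law $\calN(\kappa\theta,1)$. The overall acceptance probability is at least $1/(2e^2)$. The total expected cost is therefore at most $Cd(1+\beta^2)$.
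\end{proof}

\subsection{Exact Simulation}

\begin{theorem}
Under Assumption~\ref{ass:mv}, the path $(X_0,\dots,X_n)$ of \eqref{eq:euler} can be sampled exactly at expected cost at most
\[
C\big(nd\,(1+A\sqrt\delta)\,\Lambda_n\big)^C,
\]
without knowledge of $\Lambda_n$. The response always satisfies $\Lambda_n\le\sqrt2\,e^{A^2n\delta/2}$. If in addition $\eta_0\in\mathcal P_1(\R^d)$, $\nabla V$ is Lipschitz and $\nabla W$ is $C_W$-Lipschitz, then
\[
\Lambda_n\le1+\delta C_W\max_{l<n}\sum_{k=1}^l\tau_1(\Phi_{k,l}).
\]
\end{theorem}

\begin{proof}
The cost bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:gauss}. The last claim is Proposition~\ref{prop:lip} with $\ell=C_W/A$ and $\ell'=\delta A$.

For the general bound on $\Lambda_n$, differentiating the Gaussian densities gives
\[
(Ru)_k(x)=\beta\,\E\Big[b(x,X_k)\sum_{j<k}u_j(X_j)\cdot Z_j\Big].
\]
The terms of the sum are orthogonal, so $\|(Ru)_k\|^2\le\beta^2\sum_{j<k}\|u_j\|^2$. If $u=s+Ru$ with $\|s\|\le1$, then $\|u_k\|^2\le2+2\beta^2\sum_{j<k}\|u_j\|^2$. The discrete Gr\"onwall lemma gives $\|u_k\|^2\le2(1+A^2\delta)^k$.
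\end{proof}

For fixed $A$ and a fixed physical horizon $n\delta$, the cost is thus polynomial in $d$ and $1/\delta$, with no regularity of the forces. If $\sup_{k\le l}\tau_1(\Phi_{k,l})<\infty$, it is also polynomial in the horizon. For bounded $\nabla W$, this covers the contractive regimes of \cite[Section~3]{V}, in $\W_1$ or in an equivalent modified metric, as well as the neutral case $\tau_1=1$.

\appendix

\section{Auxiliary Results}\label{app}

\subsection{Exact Debiasing}

\begin{proof}[Proof of Lemma~\ref{lem:debias}]
Call a sequence $g=(g_N)_{N\ge1}$ \emph{consistent} if each $g_N(w_1,\dots,w_N)$ is symmetric and $g_N(w,0)=g_{N-1}(w)$. Let $\langle g\rangle_N$ be the mean of $g_N$ under the uniform law on the simplex $\{w\ge0,\ \sum_iw_i=1\}$. Define
\[
(\calL g)_N:=\frac12\sum_{i,j=1}^Nw_iw_j(\partial_i-\partial_j)^2g_N.
\]
If $g$ is consistent and $C^2$, then $\calL g$ is consistent and $(\calL g)_1=0$.

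\emph{Step 1: a one-step identity.} We claim that for $N\ge2$,
\begin{equation}\label{eq:durrmeyer}
\langle g\rangle_{N-1}-\langle g\rangle_N=\frac{\langle\calL g\rangle_N}{N(N-1)}.
\end{equation}
Write $(w_{N-1},w_N)=(st,s(1-t))$. Then $t$ is uniform on $[0,1]$ and independent of $v:=(w_1,\dots,w_{N-2},s)$. The vector $v$ has density $(N-1)s$ with respect to the uniform law on the smaller simplex. Regard $g_N$ as a function $h(t)$. Then $w_{N-1}w_N(\partial_{N-1}-\partial_N)^2g_N=t(1-t)h''(t)$, and
\[
\int_0^1t(1-t)h''(t)\,\dd t=h(0)+h(1)-2\int_0^1h(t)\,\dd t.
\]
Here $h(0)=h(1)=g_{N-1}(v)$, whose mean is $\langle g\rangle_{N-1}$ by symmetry. Summing over the $\binom N2$ pairs proves \eqref{eq:durrmeyer}.

\emph{Step 2: iteration.} Take $g_N(w):=\E[F_\omega(w)]$ with $\omega\sim\gamma^{\otimes N}$. If $j$ indices are drawn independently from the uniform random weights $w$, two of them coincide with probability at most $j(j-1)/(N+1)$. Hence $\langle g\rangle_N\to F(\gamma)$ when $F$ is a polynomial, and so in general by (a).

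By \eqref{eq:durrmeyer},
\[
\langle g\rangle_M=\langle g\rangle_1-\sum_{N=2}^M\frac{\langle\calL g\rangle_N}{N(N-1)}.
\]
Apply the same formula to $\calL g$, $\calL^2g$ and $\calL^3g$, for which the first term vanishes. Let $N_1,\dots,N_4$ be independent, with $\P(N_i=N)=1/(N(N-1))$ for $N\ge2$. We obtain
\[
\langle g\rangle_M=\langle g\rangle_1+\E\big[\mathbf 1_{\{M\ge N_1\ge N_2\ge N_3\ge N_4\}}\langle\calL^4g\rangle_{N_4}\big].
\]
Step 3 shows that $|\langle\calL^4g\rangle_N|\le CA$. Letting $M\to\infty$ gives
\begin{equation}\label{eq:exact}
F(\gamma)=\E[F(\delta_{\omega_1})]+\E\big[\mathbf 1_{\{N_1\ge N_2\ge N_3\ge N_4\}}\langle\calL^4g\rangle_{N_4}\big].
\end{equation}
The second term requires samples only when the indicator equals one. Since
\[
\P(N_1\ge N_2\ge N_3\ge N_4=N)\le\frac1{N(N-1)^4},
\]
the number of samples has a bounded third moment.

\emph{Step 3: estimating $\calL^4F_\omega(w)$.} The operator $\calL^4$ is a fixed finite linear combination, independent of $N$, of operators
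\[
\sum_{i_1,\dots,i_r}w_{i_1}\cdots w_{i_r}\,\partial_{i_1}^{a_1}\cdots\partial_{i_r}^{a_r},\qquad r\le8,\quad a_1+\dots+a_r\le8.
\]
Indeed, when such operators are composed, a derivative $\partial_i$ falling on a weight $w_j$ removes both that weight and the summation over $j$. On the simplex, each such operator is the mean of one partial derivative whose indices are drawn independently from $w$. It remains to estimate $\partial^\alpha F_\omega(w)$ for $|\alpha|\le8$ from values of $F$.

For $\ell\ge0$, let $\Delta_\ell$ be the forward difference quotient of type $\alpha$ with step $2^{-\ell-3}$. It uses at most $2^8$ measures, each of mass at most $2$. It is an average of $\partial^\alpha F_\omega$ over points within $\ell^1$ distance $2^{-\ell}$ of $w$. By (b),
\[
|\Delta_\ell|\le A,\qquad|\Delta_\ell-\partial^\alpha F_\omega(w)|\le2^{-\ell}A.
\]
Draw $\ell\ge1$ with probability $2^{-\ell}$. Then $\Delta_0+2^\ell(\Delta_\ell-\Delta_{\ell-1})$ has mean $\partial^\alpha F_\omega(w)$ and absolute value at most $4A$. Substituting these estimators into \eqref{eq:exact}, with $\omega\sim\gamma^{\otimes N_4}$ and $w$ uniform on the simplex, completes the proof.
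\end{proof}

\subsection{From Estimators to Coins}

We use Huber's linear Bernoulli factory \cite[Theorem~1]{Huber}. Let $c>1$ and $\veps>0$ be known, and suppose $c\pi\le1-\veps$. Then a $c\pi$-coin can be produced from at most $9.5\,c/\veps$ independent $\pi$-coins on average. The algorithm performs a bounded number of operations per flip.

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Run the estimator to get $\xi$, and flip a coin of mean $(1-\xi/A)/2$. This is a $\pi$-coin with $2\pi=1-\mu/A\le1-\veps/A$. Apply the factory with $c=2$ and take the complement. This gives a $(\mu/A)$-coin from at most $19A/\veps$ runs on average. Now apply the factory with $c=A$ to these coins. It returns a $\mu$-coin and uses at most $9.5A/\veps$ of them on average.
\end{proof}

\end{document}
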